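# Exact Optimal Cycles and Memory-Induced Symmetry Breaking in a Periodic Fractional Optimal Control Problem with Small Control Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the global minimizers of the fractional Speyer–Evans problem, a nonconvex benchmark of periodic fractional optimal control, for every order $0<\alpha<1$ and all sufficiently small control weights. If the sliding memory length is a whole number of periods, or is infinite, every minimizer exactly repeats one antiperiodic cycle, and there are at most two minimizers up to time shifts. The length and cost of the cycle obey asymptotic laws that change at $\alpha=1/2$. For infinite memory, one cycle is the unique optimum over all periods, and no control of the classical Caputo system started from rest has a lower long-run average cost. If the memory length is an odd number of half periods, the symmetry breaks: once the weight is small enough, no minimizer is antiperiodic.

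## 1. Introduction

The Caputo fractional derivative (FD) does not preserve periodicity [2], whereas the FD with a sliding memory of fixed length does [3]. Elgindy [1] used the latter to formulate periodic fractional optimal control problems (PFOCPs), and tested a pseudospectral method on a fractional version of the problem of Speyer and Evans [4]. That problem is nonconvex, so a local solver leaves the main questions open. Does the best operation repeat a simple cycle? Can an irregular operation do better? Does the memory window change the answer?

For $\alpha=1$ the performance index is the functional of Müller [5], who proved that its minimizers are periodic when the control weight $b$ is small. Giuliani, Lebowitz and Lieb [6] treated a local gradient term competing with a long-range repulsion by reflection positivity. For $\alpha<1$ both terms are nonlocal and have opposite signs under reflection, so that argument fails. For a related model with two nonlocal terms, Buttà et al. [7] proved closeness to a periodic profile. The recent exact results in [8, 9] concern particles or sharp interfaces with a single nonlocal term.

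This paper addresses the three questions for every $\alpha\in(0,1)$ and small $b$. Let $T$ be the period and $L$ the memory length. If $L/T$ is an integer or infinite, every global minimizer exactly repeats one symmetric cycle (Theorem 6.1). The cycle length is of order $b^{1/(4\alpha)}$, $(b\ln(1/b))^{1/2}$ or $b^{1/(2\alpha+4\alpha^2)}$, according as $\alpha$ is below, at or above $1/2$. For $L=\infty$, one cycle is optimal over all periods and gives the optimal long-run cost of the Caputo system started from rest (Theorem 6.2). The condition on $L/T$ cannot be dropped: if $2L/T$ is odd, every minimizer loses the symmetry as $b\to0$ (Theorem 7.1). The smallness thresholds are not explicit, and we make no claim for the value $b=0.2475$ used in [1].

The proof starts from a lower bound for two-valued signals. It uses the Beurling–Selberg minorant of the Poisson kernel [10], in the spirit of the dual certificates of [9, 11]. We then separate transition times from transition profiles, an idea familiar from [12], and prove convexity uniformly in the number of transitions.

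Sections 2 and 3 contain the notation and the problem. Section 4 derives the lower bound, and Section 5 the compactness and convexity estimates. The main theorems are proved in Sections 6 and 7, followed by conclusions and open questions in Sections 8 and 9.

## 2. Preliminaries and Notations

**Constants.** The order $\alpha\in(0,1)$ is fixed. Positive constants $c,C$ depend only on $\alpha$ unless stated otherwise. We put $W(y)=\frac14(1-y^2)^2$ and define $c_\alpha$ by $|k|^{2\alpha}=c_\alpha\int_{\mathbb R}(1-\cos kr)|r|^{-1-2\alpha}dr$. Thus $c_{1/2}=1/\pi$.

**Fourier Notations.** A $P$-periodic function is written $y=\sum\hat y_ke^{ikt}$, with $k\in(2\pi/P)\mathbb Z$. Its mean is $\langle y\rangle$, and $m(D)$ is the multiplier with symbol $m$. We call $y$ *antiperiodic* if $y(\cdot+h)=-y$ for some $h$.

**Sign Functions.** A *sign function* takes the values $\pm1$ and has locally finitely many jumps. A *gap* is the distance between consecutive jumps, or consecutive zeros. For the square wave $S(t)=\operatorname{sgn}\sin\pi t$ we set
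$$Z(p)=\sum|k|^p|\hat S_k|^2=8\sum_{n=1,3,5,\dots}(\pi n)^{p-2},\qquad p<1 .$$

**Fractional Differentiation Formulas.** The sliding-memory FD is
$$D_L^\alpha f(t)=\frac1{\Gamma(1-\alpha)}\int_0^Lr^{-\alpha}f'(t-r)\,dr .$$
We allow $L=\infty$, which gives the symbol $(ik)^\alpha$. Writing $r^{-\alpha}$ as a Laplace transform shows that the symbol for finite $L$ is
$$\sigma_L(k)=(ik)^\alpha-e^{-ikL}L^{-\alpha}\rho(kL),\qquad \rho(z)=\frac{\sin\pi\alpha}{\pi}\int_0^\infty\frac{iz\,e^{-\xi}\xi^{\alpha-1}}{iz+\xi}\,d\xi. \tag{2.1}$$
Here $|\rho|\le\rho_\infty:=1/\Gamma(1-\alpha)<1$, and the $n$th derivative of $\rho-\rho_\infty$ is $O(|z|^{-1-n})$ for each $n\ge0$.

**Transition Layers.** A solution of $(-\Delta)^\alpha v+W'(v)=0$ is *stable* if $(-\Delta)^\alpha+W''(v)\ge0$.

**Theorem 2.1** (Cabré and Sire [13]). *On $\mathbb R$ this equation has a unique increasing solution $U$ with $U(0)=0$ and $U(\pm\infty)=\pm1$. It is odd, and $0<U'(x)\le C(1+|x|)^{-1-2\alpha}$. Every bounded stable solution on $\mathbb R^2$, and hence on $\mathbb R$, is constant or a strictly monotone function of one variable.*

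The limits of a bounded monotone solution are zeros of $W'$, and stability excludes the value $0$. The bounded stable solutions on $\mathbb R$ are therefore $\pm1$ and the translates of $\pm U$.

The operator $\mathcal L=(-\Delta)^\alpha+W''(U)$ has essential spectrum $[2,\infty)$ and the positive zero mode $U'$. By the Perron–Frobenius theorem, $0$ is its lowest eigenvalue and is simple. Since $\int_{-1}^1U'\neq0$,
$$\int f\mathcal Lf\ge c\|f\|_{H^\alpha(\mathbb R)}^2\quad\text{whenever }\int_{-1}^1f=0. \tag{2.2}$$

## 3. Problem Statement

For $b>0$ and $L\ge T/2$, consider the benchmark PFOCP of [1]:
$$\begin{aligned}&\text{minimize}&&J=\frac1T\int_0^T\Big(\tfrac12x_1^2+\tfrac14x_2^4-\tfrac12x_2^2+\tfrac b2u^2\Big)dt\\&\text{subject to}&&D_L^\alpha x_1=x_2,\qquad D_L^\alpha x_2=u .\end{aligned}\tag{3.1}$$
The functions are $T$-periodic, with $x_1,u\in L^2$ and $x_2\in L^4$, and the equations hold for the Fourier coefficients. "Minimizer" always means global minimizer.

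Define two constants by
$$(\eta_0,c_0)=\begin{cases}\big(Z(-2\alpha)/Z(2\alpha),\,0\big),&\alpha<1/2,\\ \big(0,\,\alpha Z(-2\alpha)\big),&\alpha\ge1/2,\end{cases}$$
and a time scale by
$$\tau=\begin{cases}(b/\eta_0)^{1/(4\alpha)},&\alpha<1/2,\\ \big(b\ln(1/b)/(\pi c_0)\big)^{1/2},&\alpha=1/2,\\ \big(\Theta\,b^{1/(2\alpha)}/c_0\big)^{1/(1+2\alpha)},&\alpha>1/2,\end{cases}\tag{3.2}$$
where $\Theta=\frac{c_\alpha}4\iint\frac{(U(x)-U(x'))^2}{|x-x'|^{1+2\alpha}}+\int W(U)$. Put
$$P=T/\tau,\quad \ell=L/\tau,\quad \eta=b\tau^{-4\alpha},\quad\Lambda=\tau^{-2\alpha},\quad\varepsilon=(\eta/\Lambda)^{1/(2\alpha)},\quad\kappa=\rho_\infty\ell^{-\alpha}.$$
As $b\to0$ we have $\Lambda\to\infty$, $\varepsilon\to0$ and $\eta\to\eta_0$. Moreover,
$$\tfrac2\pi\eta\ln(1/\varepsilon)\to c_0\quad(\alpha=\tfrac12),\qquad \Theta\eta\varepsilon^{1-2\alpha}=c_0,\ \ \eta\asymp\Lambda^{1-2\alpha}\quad(\alpha>\tfrac12).\tag{3.3}$$

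The dynamics force $\langle x_2\rangle=0$, and a minimizer has $\langle x_1\rangle=0$. Hence $y(t)=x_2(\tau t)$ determines the process, and $J=-\frac14+\tau^{2\alpha}E(y)/P$, where
$$E(y)=\frac P2\sum m(k)|\hat y_k|^2+\Lambda\int_0^PW(y),\qquad m=\eta|\sigma_\ell|^2+|\sigma_\ell|^{-2}.\tag{3.4}$$

Let $\sigma_\pm(k)=(ik)^\alpha\mp\ell^{-\alpha}\rho(k\ell)$, and define $m_\pm$ and $E_\pm$ by using $\sigma_\pm$ in place of $\sigma_\ell$. By (2.1), $E=E_+$ when $L/T$ is an integer or infinite. All nonzero frequencies satisfy $|k|\ell\ge\pi$, and in that range
$$c|k|^\alpha\le|\sigma_\ell|,\,|\sigma_\pm|\le2|k|^\alpha,\qquad |km_\pm'|+|k^2m_\pm''|\le Cm_\pm.\tag{3.5}$$

**Lemma 3.1.** *Consider a functional of the form (3.4), with any even symbol $m\ge0$ comparable to $|k|^{2\alpha}$ at infinity, with or without the constraint $\langle y\rangle=0$. Minimizers exist and are smooth.*

*Proof.* Existence follows from the direct method in $H^\alpha\cap L^4$. A minimizer satisfies $m(D)y+\Lambda W'(y)=\text{const}$. Subtract this equation from its translate by $r$ and test with $y(\cdot+r)-y$. Since $y\mapsto y^3$ is increasing,
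$$\sum(m(k)-\Lambda)\,|e^{ikr}-1|^2|\hat y_k|^2\le0 .$$
Only finitely many terms are negative. Dividing by $r^2$ and letting $r\to0$ gives $y\in H^{1+\alpha}$. This space is an algebra, so the equation gives smoothness by iteration. ∎

In particular, the minimizers belong to the class of processes admitted in [1].

## 4. A Short-Range Lower Bound for the Performance Index

Put $m_0(k)=\eta_0|k|^{2\alpha}+|k|^{-2\alpha}$. With this symbol and a cost $c_0$ per jump, the square wave $S(\cdot/h)$ has mean energy
$$e(h)=\begin{cases}\frac12Z(-2\alpha)(h^{2\alpha}+h^{-2\alpha}),&\alpha<1/2,\\ \frac12Z(-2\alpha)h^{2\alpha}+c_0/h,&\alpha\ge1/2.\end{cases}$$
In both cases $e'(1)=0$. For a sign function $s$, let
$$\Delta_s(t,R)=\big|\{r\in(0,R):\ s(t)\ne s(t+r)\ne s(t+R)\}\big| .$$

**Lemma 4.1.** *There are an even function $m_1$, bounded on $[-1,1]$, and a function $M>0$ on $(0,1)$ such that*
$$m_0(k)-m_1(k)\ge c\,\frac{\cos^2(k/2)}{1+k^2}\qquad(k\ne0),\tag{4.1}$$
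*and every periodic sign function $s$ with $n$ jumps per unit length satisfies*
$$\frac12\sum m_1(k)|\hat s_k|^2+c_0n=e(1)+4\int_0^1\frac{M(R)}{R^3}\langle\Delta_s(\cdot,R)\rangle\,dR.\tag{4.2}$$

*Proof.* For $\lambda>0$ consider the Fourier pair
$$B_\lambda(r)=\frac{\sinh\big(\lambda(1-|r|)_+\big)}{2\cosh^2(\lambda/2)},\qquad \hat B_\lambda(k)=\frac{2\lambda}{\lambda^2+k^2}\Big(1-\frac{\cos^2(k/2)}{\cosh^2(\lambda/2)}\Big).$$
Set $d\mu=\frac{\sin\pi\alpha}\pi(\lambda^{-2\alpha}-\eta_0\lambda^{2\alpha})\,d\lambda$ and
$$m_1(k)=\frac{\sin\pi\alpha}\pi\int_0^\infty\Big[\hat B_\lambda(k)\lambda^{-2\alpha}+\eta_0\Big(\frac2\lambda-\hat B_\lambda(k)\Big)\lambda^{2\alpha}\Big]d\lambda .$$
This function is locally bounded. For small $\lambda$ one uses $0\le\hat B_\lambda\le\frac2\lambda\tanh^2\frac\lambda2$. Replacing $\hat B_\lambda$ by $2\lambda/(\lambda^2+k^2)$ in the integral gives $m_0$. Hence
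$$m_0-m_1=\cos^2(k/2)\,\mathcal R(k),\qquad\mathcal R(k)=\int\frac{2\lambda\,d\mu(\lambda)}{(\lambda^2+k^2)\cosh^2(\lambda/2)}.$$

Let $V(r)$ be the mean of the indicator of $\{s(t)\ne s(t+r)\}$, and let $\bar V(R)=\int_0^RV$. Then $V(r)=nr$ for small $r$, and
$$\langle\Delta_s(\cdot,R)\rangle=\frac12\int_0^R\big(V(r)+V(R-r)-V(R)\big)dr=-\frac{R^3}2\Big(\frac{\bar V(R)}{R^2}\Big)'.$$
Define
$$p_\lambda(R)=-\int_R^1r^2B_\lambda'(r)\,dr,\qquad\text{so that}\quad p_\lambda(0)=\frac{\sinh\lambda-\lambda}{\lambda^2\cosh^2(\lambda/2)} .$$
Two integrations by parts give
$$\sum\hat B_\lambda(k)|\hat s_k|^2=2\int_0^1B_\lambda(1-2V)=2\int_0^1B_\lambda-2np_\lambda(0)+8\int_0^1\frac{p_\lambda(R)}{R^3}\langle\Delta_s(\cdot,R)\rangle\,dR .$$
Subtract the same identity for $S$, on whose spectrum $m_1=m_0$, and integrate against $\mu/2$. This yields (4.2) with $M(R)=\int p_\lambda(R)\,d\mu$, except for an additional term $(n-1)(c_0-M(0))$ on the right.

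To identify that term, take $s=S(\cdot/h)$ with $h\downarrow1$. Then $\Delta_s=0$ for $R<1$. The left side is $e(1)+O((h-1)^2)$, because $e'(1)=0$ and $\mathcal R=O(k^{-2})$. Thus $M(0)=c_0$, which proves (4.2).

The density of $\mu$ is either positive, or changes sign once, from positive to negative, at some $\lambda_0$. Since $\int p_\lambda(0)\,d\mu=c_0\ge0$, it follows that
$$\int f(\lambda)\,p_\lambda(0)\,d\mu>0$$
for every bounded, positive, strictly decreasing $f$. In the second case, subtract $f(\lambda_0)$ to see this.

The ratio $f=p_\lambda(R)/p_\lambda(0)$ decreases strictly for $0<R<1$, because $\partial_\lambda\ln\cosh(\lambda(1-r))$ decreases in $r$. Hence $M(R)>0$. The functions
$$\frac{2\lambda^3}{(\sinh\lambda-\lambda)(\lambda^2+k^2)}\qquad\text{and}\qquad\frac{2\lambda^3}{\sinh\lambda-\lambda}$$
also decrease strictly. They give $\mathcal R(k)>0$ and $\lim_{k\to\infty}k^2\mathcal R(k)>0$. Finally $\mathcal R(k)\to+\infty$ as $k\to0$, and (4.1) follows. ∎

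We next remove the singularity at $k=0$. Fix $A=1+\sup_{|k|\le1}|m_1|$, and $k_1\in(0,\frac12)$ with $\frac14(2k_1)^{-2\alpha}\ge A$. Choose a smooth even $\chi$ with values in $[0,1]$, equal to $0$ for $|k|\le k_1$ and to $1$ for $|k|\ge2k_1$. Put
$$\tilde m=\chi m_++(1-\chi)A,\qquad\tilde m_0=\chi m_0+(1-\chi)A .$$
Let $\tilde E$ be (3.4) with symbol $\tilde m$ and no constraint on the mean. By (3.5), for functions of mean zero,
$$\tilde E\le E_+,\quad\text{with equality if the spectrum lies in }|k|\ge1.\tag{4.3}$$

From now on, limits refer to $b\to0$ and $P\to\infty$ with $\ell\ge P/2$. For $|k|\ge k_1$,
$$|\sigma_+|^2=|k|^{2\alpha}-2\kappa\cos(\pi\alpha/2)|k|^\alpha+\kappa^2,$$
up to a symbol of order $\alpha-1$ that tends to zero. Let $\zeta\ge0$ be a smooth even cutoff, equal to $1$ near $0$ and supported in $|r|\le1/100$. Set
$$j(r)=\zeta(r)\big(c_\alpha|r|^{-1-2\alpha}-2\kappa\cos(\pi\alpha/2)c_{\alpha/2}|r|^{-1-\alpha}+d_0\big),\qquad a(k)=\int(1-\cos kr)j(r)\,dr .$$
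Here $d_0$ is chosen so that $|\sigma_+|^2-a$ vanishes at infinity. It has a positive limit, so eventually $j\ge0$. Also $a(k)=|k|^{2\alpha}+O(1+|k|^\alpha)$.

The function $\hat K=\tilde m-\eta a$ is a smooth symbol of order $-\beta$, where $\beta=\min(\alpha,1-\alpha)$, and it converges in that class. The standard kernel estimates [14, Ch. VI] give
$$|r^nK^{(n)}(r)|\le\bar K(r):=C|r|^{\beta-1}(1+|r|)^{-5},\qquad0\le n\le3 .$$
If $j_0,K_0$ denote the limit kernels, the same bounds hold for $K-K_0$ with a factor $o(1)$. In these terms,
$$\tilde E(y)=\frac\eta4\int_0^P\!\!\int_{\mathbb R}j(t-r)(y(t)-y(r))^2\,dr\,dt+\Lambda\int_0^PW(y)+\frac12\int_0^Py\,(K*y).\tag{4.4}$$

For a $P$-periodic sign function put $E_0(s)=P\big(\frac12\sum\tilde m_0|\hat s_k|^2+c_0n\big)$. By the choice of $A$, (4.1) holds with $\tilde m_0$ in place of $m_0$, including at $k=0$. With $\omega(t)=e^{-t}1_{t>0}$, Lemma 4.1 therefore gives
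$$\begin{gathered}E_0(s)-e(1)P\ge\int_0^P\mathcal D_s(t)\,dt,\\ \mathcal D_s(t)=c\,\big|\omega*(s+s(\cdot+1))(t)\big|^2+\int_0^1\min\{1,M(R)\}\,\Delta_s(t,R)\,dR .\end{gathered}\tag{4.5}$$
If $\mathcal D_s=0$ almost everywhere on $\mathbb R$, then $s(\cdot+1)=-s$ and no gap is shorter than $1$. Hence $s$ is a translate of $S$.

## 5. Compactness and Convexity Analysis

For an interval $I$, write
$$F(y;I)=\frac\eta4\iint_{I\times I}j(t-r)(y(t)-y(r))^2+\Lambda\int_IW(y).$$
The next lemma describes a minimizer near every point of its period.

**Lemma 5.1.** *Let $y$ minimize $\tilde E$, and let $d(t)$ be the distance from $t$ to its zeros. The following hold uniformly as $b\to0$ and $P\to\infty$.*

1. *The zeros are eventually simple, and $\big\||y|-U(d/\varepsilon)\big\|_\infty\to0$.*
2. *For fixed $\delta>0$, $F(y;I)\to0$ on intervals of length at most $1/\delta$ on which $d\ge\delta$.*
3. *There are zeros, all gaps tend to $1$, and $\tilde E(y)/P\to e(1)$.*

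*Proof.* We argue along an arbitrary sequence of parameters and of translates of minimizers, passing to subsequences as needed. Local modifications of $y$ are repeated periodically.

*Step 1: layers.* The Euler equation is
$$\eta a(D)y+\Lambda W'(y)+K*y=0 .$$
At a maximum of $|y|$ it gives $\|y\|_\infty^2\le1+C/\Lambda$. The function $v(x)=y(\varepsilon x)$ satisfies
$$(-\Delta)^\alpha v+W'(v)=o(1)(-\Delta)^{\alpha/2}v+\nu*v,$$
where the coefficient is constant and the measure $\nu$ has total variation $O(1/\Lambda)$. Schauder estimates bound all derivatives of $v$ uniformly. So $v$ converges locally smoothly to a bounded solution of the layer equation, which is stable by minimality. The limit is $\pm1$ or a translate of $\pm U$. This proves assertion 1, and shows that the smallest gap $d_*$ satisfies $d_*/\varepsilon\to\infty$.

*Step 2: plateaus.* Suppose $y>0$ on $I$, and put $z=y-1$. Let $\psi$ be a smooth cutoff, equal to $1$ on $I$ and supported within $\delta/2$ of $I$. By Step 1, $z\to0$ uniformly on its support, and $W'(y)z\ge W(y)$ there. Test the Euler equation with $\psi^2z$, using
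$$(z_t-z_r)(\psi_t^2z_t-\psi_r^2z_r)=(\psi_tz_t-\psi_rz_r)^2-z_tz_r(\psi_t-\psi_r)^2,$$
where subscripts denote evaluation. The last term and the term containing $K$ contribute $o(1)$. This proves assertion 2.

*Step 3: separation of zeros.* Changing the sign of $y$ on a bounded finite union of intervals $\Omega$ preserves $W(y)$. Minimality gives
$$\eta\int_\Omega\int_{\Omega^c}j(t-r)y(t)y(r)\ge-C|\Omega|.\tag{5.1}$$
This change is admissible if the endpoints are zeros of $y$. When $\alpha<1/2$ it is admissible for any endpoints. Suppose that $d_*\to0$, and translate a shortest gap to $(0,d_*)$.

If $\alpha\ge1/2$, take $\Omega=(0,d_*)$. Points outside $\Omega$ within distance $d_*$ of it carry the opposite sign. The left side of (5.1) is therefore at most
$$-c\eta\iint_{(\varepsilon,d_*/2)^2}(t+r)^{-1-2\alpha}+C\eta d_*^{1-2\alpha}.$$
For $\alpha>1/2$ this is at most $-c$, by (3.3). For $\alpha=1/2$ it is at most $-c\eta\ln(d_*/\varepsilon)\le-c/(1+\ln(1/d_*))$. Both bounds contradict (5.1).

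If $\alpha<1/2$, then $y(d_*\,\cdot)$ converges to a sign function $s$ with gaps at least $1$ and ordered jumps $t_i$, where $t_0=0$ and $t_1=1$. We may assume $s=1$ on $(0,1)$. After rescaling, (5.1) becomes
$$\int_\Omega\int_{\Omega^c}|t-r|^{-1-2\alpha}s(t)s(r)\ge0 .$$
Put $\Phi=|\cdot|^{-1-2\alpha}*(s-\operatorname{sgn})$, which is smooth near $0$. For $\Omega=(0,x)$ and $\Omega=(-x,0)$, the contribution of $\operatorname{sgn}$ cancels by symmetry. Hence $\int_0^x\Phi\ge0\ge\int_{-x}^0\Phi$, and so $\Phi'(0)\ge0$. But
$$\Phi'(0)=2\sum_{i\ne0}(-1)^i|t_i|^{-1-2\alpha}<0,$$
since the terms on each side alternate and decrease in size. In every case, then, $d_*$ stays bounded away from zero.

*Step 4: the limit is a ground state.* By Steps 1 and 3, $y$ converges locally in $L^1$ to a sign function $s$, and its zeros converge to the jumps of $s$. We claim that no modification $s^\sharp$ of $s$ on a bounded set decreases the energy
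$$\frac14\iint\mathcal J(t-r)(s(t)-s(r))^2+c_0\,\#\{\text{jumps}\},\qquad\mathcal J=\eta_0j_0-K_0 .\tag{5.2}$$
Only differences of (5.2) are used. They are finite because $\int|r\mathcal J(r)|\,dr<\infty$.

For $\alpha<1/2$, change the sign of $y$ on $\{s^\sharp\ne s\}$ and apply dominated convergence.

For $\alpha\ge1/2$, let $y^\sharp=s^\sharp U(d^\sharp/\varepsilon)$, where $d^\sharp$ is the distance to the jumps of $s^\sharp$. On the $\delta$-neighbourhood $I$ of a jump of $s$ or $s^\sharp$, respectively, with $\delta$ small,
$$F(y;I)\ge c_0-o(1),\qquad F(y^\sharp;I)=c_0+o(1).\tag{5.3}$$
For $\alpha>1/2$ these follow from (3.3), by Fatou's lemma and dominated convergence at the scale $\varepsilon$. For $\alpha=1/2$, pairs on opposite sides of the zero contribute $(\frac2\pi+o(1))\eta\ln(1/\varepsilon)$, by Step 1. Pairs on the same side contribute $O(\eta)$ for $y^\sharp$, because $U-1\in H^1(0,\infty)$.

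Now replace $y$ by $y^\sharp$ on a large interval whose ends are not jumps, interpolating by smooth cutoffs near the ends. Pairs with $|t-r|\ge\delta/2$ change the first term of (4.4) by $O(\eta)=o(1)$. Every other affected pair lies in one of the neighbourhoods in (5.3), or in a plateau. On plateaus $F$ is $o(1)$ for $y$ by Step 2, for $y^\sharp$ by Theorem 2.1, and hence for their interpolation. The change in the term containing $K$ converges by dominated convergence. The claim follows from (5.3) and the minimality of $y$.

*Step 5: the ground state is a square wave.* For $I=[p,q]$ and a sign function $f$, let $f^I$ be the periodic extension of $f|_I$. Put
$$X(f)=E_0(f^I)-e(1)|I|,\qquad\Pi(f)=\frac14\int_I\int_{I^c}\mathcal J(t-r)(f(t)-f(r))^2 .$$
Then $|\Pi|\le C$. If $s^\sharp=s$ outside $I$, Step 4 gives
$$X(s)\le X(s^\sharp)+\big[\Pi(s^I)-2\Pi(s)\big]-\big[\Pi((s^\sharp)^I)-2\Pi(s^\sharp)\big]+\mathcal B .\tag{5.4}$$
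Here $\mathcal B$ is a bounded correction for jumps at $p$ and $q$. It vanishes if both functions jump upward at both points.

First take $I=[-2n,2n]$ and $s^\sharp=S$ on $I$. Then $X(s)\le C$, so (4.5) and Fatou's lemma give $\int_{\mathbb R}\mathcal D_s<\infty$. Every limit of translates of $s$ towards $\pm\infty$ is therefore a translate of $S$.

Next let $p\to-\infty$ and $q\to\infty$ through upward jumps of $s$. On $I$, let $s^\sharp$ be a square wave starting with $+1$, with an even number of equal gaps $h=1+O(1/|I|)$. Then $X(s^\sharp)=|I|(e(h)-e(1))\to0$. Viewed from either endpoint, all four functions inside $\Pi$ in (5.4) converge to $S$, so the brackets cancel in the limit. Thus $\int_{\mathbb R}\mathcal D_s=0$, and $s$ is a translate of $S$.

Since the translates of $y$ were arbitrary, all its gaps tend to $1$. The bound $\liminf\tilde E(y)/P\ge e(1)$ follows by applying Fatou's lemma or (5.3) around each zero. For the reverse bound, test with a square wave whose gaps tend to $1$ if $\alpha<1/2$, and with its layered version $y^\sharp$ otherwise. ∎

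To pass from approximate to exact repetition, we use the gaps as coordinates. Fix $\psi\in C_c^\infty(\frac13,\frac23)$, symmetric about $\frac12$ and of integral $1$. For even $N\ge2$ and an $N$-periodic sequence $g$, define
$$\varphi_g(0)=0,\qquad\varphi_g'(\theta)=1+\sum_ig_i\psi(\theta-i).$$
For an $N$-periodic function $v$ put $\mathcal E(v,g)=\tilde E(v\circ\varphi_g^{-1})$, computed over the period $N+\sum_{i=1}^Ng_i$.

Let $I_i=(i+\frac14,i+\frac34)$ and $[v]_i^2=\iint_{I_i\times I_i}(v(\theta)-v(\theta'))^2|\theta-\theta'|^{-1-2\alpha}$. Denote by $\mathcal N_N$ the convex set of pairs $(v,g)$, with $v\in H^\alpha$, such that for every $i$
$$\begin{gathered}|g_i|\le\delta,\qquad\big\|v-S\,U(\operatorname{dist}(\cdot,\mathbb Z)/\varepsilon)\big\|_\infty\le\delta,\\ \int_{i-\varepsilon}^{i+\varepsilon}v=0,\qquad\eta[v]_i^2+\Lambda\int_{I_i}(v-S)^2\le\delta^2.\end{gathered}\tag{5.5}$$

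**Lemma 5.2.** *There is $\delta>0$ such that, for all sufficiently small $b$ and large $\ell$, the function $\mathcal E$ is strictly convex on $\mathcal N_N$ for every even $N\ge2$.*

*Proof.* Let $(w,\gamma)$ be a difference of two points of $\mathcal N_N$. With sums and integrals over one period, write
$$|\gamma|^2=\sum\gamma_i^2,\qquad\|w\|_*^2=\eta\sum[w]_i^2+\Lambda\|w\|_2^2 .$$
We estimate the three blocks of the second derivative in this direction.

*The profile block.* Put $y=v\circ\varphi_g^{-1}$, $f=w\circ\varphi_g^{-1}$ and $t_i=\varphi_g(i)$. Then
$$\mathcal E_{vv}=\eta\int f\,a(D)f+\Lambda\int W''(y)f^2+\int f\,(K*f).$$
Choose uniformly Lipschitz cutoffs with $\sum\chi_i^2=1$, where $\chi_i=1$ near $t_i$ and $\chi_i=0$ for $|t-t_i|\ge\frac34$. The identity in Step 2 above gives
$$\sum_i\int(\chi_if)\,a(D)(\chi_if)=\int f\,a(D)f+O(\|f\|_2^2).$$
On the support of $\chi_i$, the potential $W''(y)$ differs from $W''(U((t-t_i)/\varepsilon))$ by at most $C\delta+o(1)$. Apply (2.2), rescaled by $\varepsilon$, to each $\chi_if$; its constraint holds by (5.5). The errors, including the difference between $a(k)$ and $|k|^{2\alpha}$, are absorbed because $\delta$ is small, $\eta$ is bounded and $\Lambda\to\infty$. We obtain
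$$\mathcal E_{vv}\ge c\|w\|_*^2 .\tag{5.6}$$

*Derivatives of the kernels.* In the variable $\theta$, the kernel $j$ becomes
$$j^g(\theta,\theta')=j\big(\varphi_g(\theta)-\varphi_g(\theta')\big)\varphi_g'(\theta)\varphi_g'(\theta'),$$
and $K$ becomes $K^g$ in the same way. By the support of $j$, the kernel $j^g$ depends on $g$ only when both points lie in the same $I_i$. There, for $n=1,2$,
$$|\partial_\gamma^nj^g|\le C|\gamma_i|^n|\theta-\theta'|^{-1-2\alpha}.$$
Let $G(\theta,\theta')^2$ be the sum of $\gamma_i^2$ over the cells $[i,i+1]$ that meet the segment between $\theta$ and $\theta'$. Then
$$|\partial_\gamma^nK^g|\le C\bar K(\theta-\theta')G^n,\qquad\int_0^N\!\!\int_{\mathbb R}\bar KG^2\le C|\gamma|^2.$$
Replacing $K$ by $K_0$ and $g$ by $0$ changes $\partial_\gamma^2K^g$ by at most $(C\delta+o(1))\bar KG^2$.

*The mixed block.* These bounds, the inequality $|W'(v)|\le C|v-S|$, and (5.5) give
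$$\begin{aligned}|\mathcal E_{vg}|&\le C\sum|\gamma_i|\big(\eta[v]_i[w]_i+\Lambda\|v-S\|_{L^2(I_i)}\|w\|_{L^2(I_i)}\big)+C|\gamma|\|w\|_2\\&\le C(\delta+\Lambda^{-1/2})\,|\gamma|\,\|w\|_* .\end{aligned}\tag{5.7}$$

*The gap block.* The potential term is affine in $g$, and the term containing $j$ contributes $O(\delta^2|\gamma|^2)$. In the remaining term, replacing $v$ by $S$ costs $(C\delta+o(1))|\gamma|^2$. To see this, apply (5.5) and dominated convergence to the coefficient of each $\gamma_i^2$ in the bound $\bar KG^2$.

Up to these errors, $\mathcal E_{gg}$ is the second derivative at $g=0$ of
$$\Psi(g)=E_0(s_g)-e(1)\Big(N+\sum g_i\Big),\qquad s_g=S\circ\varphi_g^{-1}.$$
Indeed, the jump term and the $j_0$ term of $E_0(s_g)$ do not depend on $g$.

The function $s_g+s_g(\cdot+1)$ equals $\pm2$ between $t_i$ and $t_i+g_i$, and vanishes elsewhere. Test it against disjoint fixed bumps centred at the $t_i$, with heights $\pm|g_i|$ of matching sign. This shows that its $H^{-1}$ norm is at least $c|g|$. Since $|\hat\omega|^2=(1+k^2)^{-1}$, (4.5) gives $\Psi(g)\ge c|g|^2$, while $\Psi(0)=0$. Therefore
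$$\mathcal E_{gg}\ge(c-C\delta-o(1))|\gamma|^2.\tag{5.8}$$
The constants in (5.6)–(5.8) do not depend on $N$. Choosing $\delta$ small proves the lemma. ∎

## 6. The Optimal Cycles

**Theorem 6.1.** *For each $\alpha\in(0,1)$ there are $b_0,P_0>0$ with the following property. Suppose that $0<b<b_0$, $T\ge P_0\tau$, and $L\in\{T,2T,3T,\dots\}\cup\{\infty\}$. Then every minimizer of (3.1) satisfies, after a time shift,*
$$(x_1,x_2,u)(t+H)=-(x_1,x_2,u)(t),\qquad x_2(-t)=-x_2(t),\qquad x_2>0\ \text{ on }(0,H),$$
*where $T/H$ is an even integer. There are at most two minimizers up to time shifts. As $b\to0$ and $T/\tau\to\infty$, uniformly in these $L$,*
$$H=(1+o(1))\,\tau,\qquad\min J=-\tfrac14+\big(\max\{1,\alpha+\tfrac12\}\,Z(-2\alpha)+o(1)\big)\tau^{2\alpha}.$$

*Proof.* We prove the corresponding assertions for $E_+$ with any $\ell\ge P/2$.

Let $y$ minimize $\tilde E$, with $N$ zeros per period. By Lemma 5.1, $N$ is even. Since $U$ is odd and increasing, there is a point $t_i$ within $o(\varepsilon)$ of each zero such that $\int_{t_i-\varepsilon}^{t_i+\varepsilon}y=0$. Shift time so that $t_0=0$ corresponds to an upward crossing. Put $g_i=t_{i+1}-t_i-1$ and $v=y\circ\varphi_g$. Lemma 5.1 gives $(v,g)\in\mathcal N_N$ for small $b$ and large $P$.

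By Lemma 5.2, this pair is the only minimizer of $\mathcal E$ on the slice $N+\sum g_i=P$ of $\mathcal N_N$. The slice and $\mathcal E$ are invariant under the maps
$$(v,g)\mapsto\big(-v(\cdot+1),(g_{i+1})_i\big),\qquad(v,g)\mapsto\big(-v(-\,\cdot),(g_{-1-i})_i\big).$$
Both maps therefore fix $(v,g)$. It follows that $y$ is odd and $y(\cdot+h)=-y$, where $h=P/N$. Its zeros are exactly the multiples of $h$, and $N$ determines $y$.

The spectrum of $y$ lies in $|k|\ge\pi/h>1$. By (4.3), $E_+$ and $\tilde E$ have the same minimum and the same minimizers. The asymptotic formulas follow from assertion 3 of Lemma 5.1.

Finally, each optimal cycle defines a point of $\mathcal N_2$ at which the strictly convex function
$$\mathcal E(v,g)-(2+g_1+g_2)\,\frac{\min\tilde E}{P}\tag{6.1}$$
vanishes. Suppose there were three optimal half periods. A convex combination of the two outer cycles would then have the middle half period and make (6.1) negative. This contradicts minimality. ∎

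For fixed $T$, the condition $T\ge P_0\tau$ holds for all small $b$. Because $b_0$ does not depend on $T$, we can also compare all periods at once, and then drop periodicity. Below, $I^\alpha$ is the Riemann–Liouville integral from $0$.

**Theorem 6.2.** *Let $0<b<b_0$ and $L=\infty$.*

1. *The infimum $J_*$ of (3.1) over all periods is attained by a cycle of the form in Theorem 6.1. It is unique up to time shifts and repetition.*
2. *Consider the Caputo system started from rest: $x_2=I^\alpha u$ and $x_1=I^\alpha x_2$, with $u\in L^2_{\rm loc}[0,\infty)$. Every control satisfies*
$$\liminf_{R\to\infty}\frac1R\int_0^R\Big(\tfrac12x_1^2+\tfrac14x_2^4-\tfrac12x_2^2+\tfrac b2u^2\Big)dt\ge J_*,$$
*and equality holds for a process that converges to the optimal cycle.*

*Proof.* Any period may be replaced by a multiple, so it suffices to consider $P\ge P_0$. By Theorem 6.1, a minimizing sequence may be taken to consist of cycles with scaled half periods in $[\frac12,2]$. Rescaled to period $2$, they are bounded in $H^\alpha\cap L^\infty$. Lower semicontinuity gives an optimal cycle $Y$, with mean scaled energy $e_b$. Theorem 6.1 applies to every optimal process, viewed over a large multiple of its period. Two distinct optimal cycles would have an antiperiodic midpoint in $\mathcal N_2$ with mean energy below $e_b$. This proves assertion 1.

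For assertion 2 use the scaled variables, in which the running cost is $\frac12x_1^2+\frac\eta2u^2+\Lambda W(x_2)$. Let $R\to\infty$ along a sequence realizing the lower limit, which we may assume finite. The norms of $x_1,x_2,u$ in $L^2(0,R)$ are then $O(\sqrt R)$.

Fix $\vartheta_0\in C_c^\infty(0,1)$ with values in $[0,1]$, and put $\vartheta=\vartheta_0(\cdot/R)$ and $y=\vartheta x_2$. The commutator of $D_\infty^\alpha$ with $\vartheta$ has a kernel of size $O(\min\{1,|r|/R\}|r|^{-1-\alpha})$, so its $L^2$ norm is $O(R^{-\alpha})$. Applying it to $x_i1_{(0,R)}$ and using causality gives
$$D^\alpha_\infty y=\vartheta u+o(\sqrt R),\qquad y=D^\alpha_\infty(\vartheta x_1)+o(\sqrt R)\qquad\text{in }L^2(\mathbb R).$$
Since $\tilde m\le\eta|k|^{2\alpha}+\min\{|k|^{-2\alpha},k_1^{-2\alpha}\}$, Plancherel's theorem yields
$$\int_{\mathbb R}y\,\tilde m(D)y\le\int_0^R(\eta u^2+x_1^2)+o(R).$$
Extending $y$ with period $R$ changes this quadratic term by $o(R)$, by (4.4). The extension has $\tilde E\ge e_bR$. Also $W(y)\le W(x_2)+\frac141_{\vartheta\ne1}$. Letting $R\to\infty$, and then letting $\{\vartheta_0=1\}$ exhaust $(0,1)$, proves the lower bound.

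For equality take $x_2=Y$ on $t\ge0$, with $Y(0)=0$, together with $u=I^{1-\alpha}Y'$ and $x_1=I^\alpha Y$. Since $Y$ and $Y'$ have mean zero, these integrals differ from their periodic counterparts by tails that tend to zero. ∎

Thus, although the Caputo system has no nonconstant periodic process, for small $b$ its best long-run performance from rest is exactly that of a single cycle.

## 7. Symmetry Breaking by the Sliding Memory

**Theorem 7.1.** *Fix $\alpha\in(0,1)$, $T>0$, and $L\in\{T/2,3T/2,5T/2,\dots\}$. For all sufficiently small $b$, no minimizer of (3.1) satisfies either $x_2(\cdot+T/2)=x_2$ or $x_2(\cdot+T/2)=-x_2$. In particular, no minimizer is antiperiodic.*

*Proof.* Constants may now depend on $T$ and $L$. Put $q=2\pi/P$, so that $\kappa\asymp q^\alpha$ and $\Lambda\asymp q^{-2\alpha}$. By (2.1), $m=m_+$ at even multiples of $q$, and $m=m_-$ at odd multiples. Direct calculation gives
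$$m_+-m_-=4\ell^{-\alpha}\operatorname{Re}\big(\overline{(ik)^\alpha}\rho(k\ell)\big)\,\big(|\sigma_+\sigma_-|^{-2}-\eta\big).$$
For $z>0$ we have $0<\arg\rho(z)<\pi/2$, and $\rho(z)\to\rho_\infty$ as $z\to\infty$. The real part above is therefore comparable to $|k|^\alpha$ for $|k|\ge q$. Hence
$$m_+-m_-\le\kappa\big(C|k|^{-3\alpha}-c\eta|k|^\alpha\big)\qquad(|k|\ge q),\tag{7.1}$$
and, uniformly for $|k|\ge1$,
$$m_+-m_-=4\kappa\cos\tfrac{\pi\alpha}2\,\big[(1+o(1))|k|^{-3\alpha}-(1+o(1))\eta|k|^\alpha\big].\tag{7.2}$$

*The even case.* Let $Y$ minimize $E_+$. By the proof of Theorem 6.1, it is antiperiodic with half period $P/N\to1$, and $E_+(Y)\le CP$. Dilate it to a function $Y_1$ with $N'\in\{N,N+2\}$ half periods, where $N'/2$ is odd. Then $Y_1$ has only odd modes, so $E(Y_1)=E_-(Y_1)$. By (3.5), the dilation changes $E_+/P$ by $O(q)$.

The harmonics of $Y_1$ converge to those of $S$, and the bound $\eta\sum|k|^{2\alpha}|\hat Y_{1,k}|^2\le C$ controls the tails. So (7.2) gives
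$$\frac{E(Y_1)-\min E_+}P=O(q)-2\kappa\cos\tfrac{\pi\alpha}2\,\big(Z(-3\alpha)-\eta_0Z(\alpha)+o(1)\big).$$
The number $Z(-3\alpha)-\eta_0Z(\alpha)$ is positive. For $\alpha<1/2$ this is the inequality $Z(-3\alpha)Z(2\alpha)>Z(-2\alpha)Z(\alpha)$, which follows from the strict log-convexity of $Z$. Since $q=o(\kappa)$,
$$\min E<\min E_+\le CP.\tag{7.3}$$
A function with $y(\cdot+P/2)=y$ has $E(y)=E_+(y)$, so it is not a minimizer.

*The odd case.* Suppose a minimizer satisfies $y(\cdot+P/2)=-y$. Write $A_p=\sum|k|^p|\hat y_k|^2$. By (7.3),
$$\sum m|\hat y_k|^2\le C,\qquad A_{-2\alpha}\le C,\qquad\langle W(y)\rangle\le C/\Lambda,\qquad A_0\to1.\tag{7.4}$$

We first show that $y$ has sharp transitions. For real $s<s'$ we have $(s'-s)^2\le C\int_s^{s'}|1-z^2|\,dz$. Hence, for $r>0$,
$$\langle(y(\cdot+r)-y)^2\rangle\le Cr\,\langle|y'||1-y^2|\rangle\le Cr\,(A_2/\Lambda)^{1/2}.$$
Integrate against $e^{-r}dr$. The left side becomes $\sum2k^2(1+k^2)^{-1}|\hat y_k|^2$, which is bounded away from zero by (7.4). Thus
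$$A_2\ge c\Lambda.\tag{7.5}$$

Set $m(0)=0$. The second variation
$$Q(f)=\sum m|\hat f_k|^2+\Lambda\langle W''(y)|f|^2\rangle$$
is nonnegative for smooth complex $f$ of mean zero. By Lemma 3.1 we may differentiate the Euler equation, which gives $m(D)y'+\Lambda W''(y)y'=0$. For $f=e^{iqt}y'$ it follows that
$$0\le Q(f-\langle f\rangle)=\sum k^2\big(m(k+q)-m(k)\big)|\hat y_k|^2+\big(2m(q)+\Lambda\langle W''(y)\rangle\big)q^2|\hat y_q|^2 .$$
The last term is $O(q^2)$, by (7.4) and $m(q)\asymp\Lambda$.

Symmetrize the sum under $k\mapsto-k$. Only odd modes occur, and for them (3.5) gives
$$\tfrac12\big(m(k+q)+m(k-q)\big)\le m_+(k)+Cq^2k^{-2}m(k).$$
This is Taylor's formula for $|k|\ge3q$, and it is immediate for $|k|=q$. Using (7.1), (7.4) and $q^2=o(\kappa)$, we obtain
$$\eta A_{2+\alpha}\le CA_{2-3\alpha}+o(1).\tag{7.6}$$

Put $X=A_{2+\alpha}^{1/(2+\alpha)}$. Hölder's inequality and (7.5) give $X\ge c\Lambda^{1/2}$. Hölder's inequality and (7.4) give $A_{2-3\alpha}\le CX^{(2-3\alpha)_+}$. Thus (7.6) implies
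$$\eta\,\Lambda^{\min\{2\alpha,\,1+\alpha/2\}}\le C .$$
However, the left side tends to infinity. For $\alpha<1/2$, $\eta$ is constant. For $\alpha=1/2$, $\eta\asymp1/\ln\Lambda$. For $\alpha>1/2$, the left side is comparable to $\Lambda^{\min\{1,\,2-3\alpha/2\}}$. This contradiction excludes the odd case.

Finally, a nonzero antiperiodic function with least period $P/n$ changes sign under the shift $P/(2n)$. It therefore satisfies $y(\cdot+P/2)=(-1)^ny$, and both possibilities have been excluded. ∎

The mechanism is the factor $e^{-ikL}$ in (2.1), which couples each transition to the transitions one memory length earlier. The low harmonics favour opposite signs at that distance, while exact alignment of two sharp transitions of opposite sign is unstable.

## 8. Conclusion

For every order $0<\alpha<1$ and small control weight, the global minimizers of the fractional Speyer–Evans problem exactly repeat one symmetric cycle, provided the memory is infinite or spans a whole number of periods. In the infinite-memory case, the best cycle also solves the long-run problem for the Caputo system started from rest. A memory spanning an odd number of half periods destroys the symmetry once the weight is small enough. The ratio $L/T$ therefore affects the qualitative form of the optimal control.

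## 9. Future Work

Three questions remain open. The first is whether Theorem 6.2 holds throughout $0<b<1/4$, the range in which a small sinusoid improves on the steady state. The second is to determine which other ratios $L/T$ preserve the symmetry. The third is to describe the minimizers in Theorem 7.1, and in particular to decide whether their least period is $T$.
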